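# Prior-Independent Location Privacy: The Optimal Mechanisms and Their Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

When Andrés et al. introduced geo-indistinguishability, they reported that their planar Laplace mechanism leaves a Bayesian adversary with a larger expected error, at equal quality loss, than other mechanisms that ignore the prior. We ask which prior-independent mechanism is the best, and solve the worst-case problem with sharp constants on large maps.

Let the quality loss be $Q$, on a convex map of diameter $D$ and area $A$. If the prior is a finite configuration of places with unknown position, orientation and size, then *planar Cauchy* noise is asymptotically optimal, for all configurations at once. It guarantees an error of order $Q/\ln(D/Q)$, whereas the guarantee of Laplace noise is exponentially small in $D/Q$. If the prior is arbitrary, the best achievable fraction of the privacy of a prior-aware mechanism is asymptotic to $(\pi Q^2/3A)^{1/3}$. The quality losses needed for these two guarantees and for geo-indistinguishability *add up*, and one explicit mixture realizes every trade-off among the three. Finally, we determine the best fraction on every compact metric space, up to universal constants.

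## 1 Introduction

A user of a location-based service can protect herself by reporting a perturbed location. The usual measure of her loss is the expected distance between the true and the reported location. A standard measure of her privacy is the expected error of an adversary who combines the report with a prior distribution. When the designer knows this prior, the best mechanism can be computed [16].

Often the designer does not know it, or must serve many users with one mechanism. Andrés, Bordenabe, Chatzikokolakis and Palamidessi [1] proposed the planar Laplace mechanism for this situation. They compared it, on three priors, with cloaking and with the mechanism of [16], and concluded that it gives the best privacy among prior-independent mechanisms. This experimental conclusion raises a question that, to our knowledge, has not been studied: *how much expected error can a prior-independent mechanism guarantee, and which mechanism guarantees the most?*

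As a running example, take a circular city of diameter 10 km and a user who accepts an expected displacement of 100 m. The adversary knows that she is either at home or at her office, 2 km away, with equal probabilities. A mechanism built for this prior forces an expected error of 100 m. The planar Laplace mechanism forces less than 0.1 mm. The planar Cauchy mechanism of Section 4 forces at least 8.5 m, wherever the two places are, provided they are 100 m or more apart. No mechanism can promise 18.7 m for all such pairs.

The reason is that privacy, summed over all distance scales, is bounded by a multiple of the quality loss. Laplace noise concentrates it at one scale, and Cauchy noise spreads it evenly. Very unbalanced priors, such as a home together with a rarely visited clinic, are harder still and call for a different kind of noise. Informally, our main result is the following.

> On a large map, the quality loss is a budget shared by three guarantees: geo-indistinguishability, privacy for priors of a given shape, and privacy for all priors. What is spent on one is unavailable to the other two, and every division of the budget can be realized.

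**Contribution.**

- We determine the asymptotically exact trade-off among the three guarantees, over all mechanisms and not only additive ones (Theorems 3.1 and 4.3).
- We show that planar Cauchy noise is asymptotically optimal for every shape of prior (Theorem 4.1), with explicit bounds on finite maps for balanced priors (Proposition 4.2).
- We characterize the price of prior independence on every compact metric space by its covering radii (Theorem 3.3). This covers grids, road networks and tuples of locations.

**Road Map.** Section 2 reviews known optimality results. Section 3 defines the guarantees and states their limits, and Section 4 gives mechanisms that reach these limits. Section 5 compares them with Laplace noise and cloaking. Section 6 covers other related work and Section 7 concludes. The proofs are in the appendix.

## 2 Existing Optimality Results

**Known prior.** Shokri et al. [16] maximize the adversary's expected error by linear programming. Oya, Troncoso and Pérez-González [11] show that, when error and loss are measured by the same distance, many mechanisms are optimal. One of them reports either the true location or a median of the prior. These constructions take the prior as input.

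**Geo-indistinguishability.** For a known prior, the geo-indistinguishable mechanism of least loss also solves a linear program [3]. Among noise-adding mechanisms with a given level of geo-indistinguishability, Laplace noise has the least loss [5, 7]. The term $2/\epsilon$ in Theorem 3.1 is a version of this known fact. What we need in addition is that this cost is paid entirely by short displacements.

**Both notions together.** Shokri [15] and Yu, Liu and Pu [17] combine a differential guarantee with a bound on the expected error, for a given prior. Shokri reports that the joint guarantee costs no more than the more expensive of the two. We show that, for an unknown prior, the costs add.

**Unknown prior.** Oya et al. [12] show that mechanisms tuned to training data can lose privacy on other data, and propose to learn the user's behavior from her queries. The notion closest to ours is the *Bayes security* of Chatzikokolakis, Cherubin, Palamidessi and Troncoso [4], the minimum over priors of the ratio of posterior to prior error. For the 0–1 error, they prove that a uniform prior on two secrets attains this minimum. We use the distance error, compare with the best mechanism of the same quality loss, and optimize over mechanisms. Our hardest priors also have two points, but are very unbalanced.

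## 3 Prior-Independent Privacy

**Probabilistic model.** The map $\mathcal X\subset\mathbb R^2$ is compact and convex, with diameter $D$ and area $A>0$. A *mechanism* $K$ measurably assigns to each $x\in\mathcal X$ a distribution $K(x)$ on the plane. It is *$\epsilon$-geo-indistinguishable* [1] if $K(x)\le e^{\epsilon|x-x'|}K(x')$ for all $x,x'$. The value $\epsilon=\infty$ means no constraint.

A *prior* $\mu$ is a distribution on finitely many points of $\mathcal X$, called its *places*. Following [1, 16], the quality loss and the location privacy are

$$SQL(K,\mu)=\sum_x\mu(x)\int|z-x|\,K(x)(dz),$$

$$LP(K,\mu)=\inf_h\sum_x\mu(x)\int \mathbb E\,|h(z)-x|\,K(x)(dz),$$

where $h$ ranges over the adversary's possibly randomized guessing rules. We say that $K$ has *budget* $Q$ if $SQL(K,\mu)\le Q$ for every prior.

For nonnegative weights $m$ on finitely many points, put

$$\operatorname{err}(m)=\min_a\sum_x m(x)\,|x-a|.$$

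This function is homogeneous, monotone and superadditive in $m$, and $\operatorname{err}(\alpha\delta_x+\beta\delta_y)=\min(\alpha,\beta)|x-y|$. If each $K(x)$ has density at least $f(x,\cdot)$, then

$$LP(K,\mu)\ \ge\ \int\operatorname{err}\big(f(\cdot,z)\,\mu\big)\,dz. \tag{1}$$

Also, $LP$ is concave in $\mu$ and cannot decrease when the report is post-processed.

A designer who knows $\mu$ and must keep $SQL(K,\mu)\le Q$ can achieve exactly

$$OPT(\mu)=\min\{Q,\operatorname{err}(\mu)\}.$$

Indeed, the adversary can guess either the report or a minimizer $a$ of $\operatorname{err}(\mu)$. Conversely, the mechanism of [11] reports $a$ with probability $\min\{1,Q/\operatorname{err}(\mu)\}$, and the true location otherwise.

### 3.1 Definitions

We consider two degrees of ignorance. In the first, the prior is known up to position, orientation and size.

**Definition 3.1 (privacy for a shape).** A *shape* $\nu$ is a finitely supported distribution on the plane with at least two places. A *placement* of $\nu$ is a prior obtained from it by translation, rotation and scaling, whose places are at least $Q$ apart. We write $LP_\nu(K)$ for the infimum of $LP(K,\mu)$ over the placements $\mu$ of $\nu$.

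Some separation is needed, since otherwise the prior alone locates the user. Any other fixed separation gives the same asymptotic results. The difficulty of a shape is measured by

$$\kappa(\nu)=\frac1{2\pi}\int_{\mathbb R^2}\ \min_a\sum_x\nu(x)\frac{|x-a|}{|x-z|^3}\ dz. \tag{2}$$

This positive number is invariant under similarities. It is finite: the integrand is $O(|z|^{-3})$ at infinity, and the choice $a=x$ bounds it near a place $x$. For the shape $\nu_2$ with two equally likely places,

$$\kappa(\nu_2)=\frac1{2\pi}\int_{z_1>1/2}|z|^{-3}dz=\frac2\pi .$$

In the second degree of ignorance, nothing is known about the prior.

**Definition 3.2 (privacy ratio).** The *privacy ratio* of $K$ is $\rho(K)=\inf_\mu LP(K,\mu)/OPT(\mu)$, over all priors with at least two places.

**A note on asymptotics.** We let $\mathcal X$ run through the dilates of a fixed convex set, with $D\to\infty$ and with $Q,\epsilon,\nu$ fixed. Error terms may depend on these fixed data, but not on the mechanism or the prior. Throughout,

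$$\Lambda=\ln(D/Q),\qquad s=(3AQ/\pi)^{1/3},\qquad t=Q\Lambda .$$

### 3.2 Characterization

**Theorem 3.1.** *Let $0<\epsilon\le\infty$ and let $\nu$ be a shape. Every $\epsilon$-geo-indistinguishable mechanism $K$ with budget $Q$ satisfies*

$$\frac2\epsilon\ +\ \frac{\Lambda}{\kappa(\nu)}\,LP_\nu(K)\ +\ s\,\rho(K)\ \le\ Q+o(1).$$

The three terms add because they are paid for by displacements of different lengths. Geo-indistinguishability uses lengths of order $1/\epsilon$. The privacy ratio uses lengths of order $s$ and $D$. Privacy for a shape uses all the other scales equally.

Theorem 4.3 below is the converse. Together they give the optimal value of each guarantee.

**Corollary 3.2.** *Let $2/Q\le\epsilon\le\infty$. Over the $\epsilon$-geo-indistinguishable mechanisms with budget $Q$,*

$$\sup_K LP_\nu(K)=\Big(1-\frac2{\epsilon Q}+o(1)\Big)\frac{\kappa(\nu)\,Q}{\ln(D/Q)},$$

$$\sup_K\rho(K)=\Big(1-\frac2{\epsilon Q}+o(1)\Big)\Big(\frac{\pi Q^2}{3A}\Big)^{1/3}.$$

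The planar Laplace mechanism has $\epsilon=2/Q$. It is therefore the end of the trade-off at which nothing is left for the other two guarantees.

The ratio is small because the prior is unknown, and not because the budget holds at every location. The hard priors give mass $p=Q/|x-y|\to0$ to a place $y$ and the rest to a place $x$. A designer who knows this prior can report $y$ from $x$ with probability $p$, and otherwise tell the truth. This mechanism has budget $Q$ and privacy $(1-p)\,OPT(\mu)$.

### 3.3 Protecting location sets

The privacy ratio makes sense on any compact metric space $(\mathcal X,d)$ with at least two points, with reports and guesses in $\mathcal X$. Let $r_k$ be the least radius for which $k$ closed balls cover $\mathcal X$.

**Theorem 3.3.** *For any such space and any $Q>0$, let $P=\min_{k\ge1}(k+r_k/Q)$. Over the mechanisms with budget $Q$,*

$$\frac1{20P}\ \le\ \sup_K\rho(K)\ \le\ \frac{12}{P}.$$

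On a road of length $D\ge Q$ we have $r_k=D/2k$, so the best ratio has order $(Q/D)^{1/2}$. Next consider $n$-tuples of locations in a square of side $D\ge Q$, with the metric $d_\infty(\mathbf x,\mathbf x')=\max_i|x_i-x_i'|$ of [1]. A grid and a volume count show that $r_k$ has order $Dk^{-1/2n}$. The best ratio then has order $(Q/D)^{2n/(2n+1)}$, with constants independent of $n$.

## 4 Mechanisms That Achieve the Bounds

### 4.1 A mechanism for every shape

**The probability density function.** The planar Cauchy and planar Laplace densities are

$$\mathrm{Cau}_\sigma(y)=\frac{\sigma}{2\pi(\sigma^2+|y|^2)^{3/2}},\qquad \mathrm{Lap}_\epsilon(y)=\frac{\epsilon^2}{2\pi}e^{-\epsilon|y|}.$$

Since $|\nabla\ln \mathrm{Cau}_\sigma(y)|=3|y|/(\sigma^2+|y|^2)\le3/(2\sigma)$, adding Cauchy noise is $3/(2\sigma)$-geo-indistinguishable.

**Drawing a random point.** The Cauchy radius exceeds $r$ with probability $\sigma/\sqrt{\sigma^2+r^2}$. It therefore suffices to draw a uniform direction and a uniform $u\in(0,1]$, and to move by $\sigma\sqrt{u^{-2}-1}$.

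**Truncation.** We report the point of $\mathcal X$ closest to the noisy point. This preserves geo-indistinguishability and cannot decrease $LP$. By convexity, it turns a displacement $y$ into one of length at most $\min\{|y|,D\}$. The quality loss is thus at most

$$\int_0^D\frac{\sigma\,dr}{\sqrt{\sigma^2+r^2}}=\sigma\operatorname{arsinh}(D/\sigma). \tag{3}$$

For $Q<D$, the *planar Cauchy mechanism* $PC$ uses the $\sigma$ for which (3) equals $Q$. It has budget $Q$, and $\sigma=(1+o(1))Q/\Lambda$.

**Theorem 4.1.** *For every shape $\nu$, $LP_\nu(PC)=(1+o(1))\,\kappa(\nu)Q/\Lambda$. This is asymptotically the largest value among all mechanisms with budget $Q$.*

The mechanism does not depend on $\nu$, so knowing the shape is asymptotically of no use to the designer. For a natural class of priors we also have explicit bounds, independent of the number of places. Call a prior *balanced* if its places are at least $Q$ apart and none has probability above $1/2$.

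**Proposition 4.2.** *Every balanced prior $\mu$ satisfies*

$$LP(PC,\mu)\ \ge\ \frac Q\pi\arctan\frac{2\sigma}Q=\Big(\frac2\pi+o(1)\Big)\frac Q\Lambda .$$

*If $\mathcal X$ is a disc and $\Lambda>\ln2+\frac12$, then every mechanism $K$ with budget $Q$ satisfies*

$$LP_{\nu_2}(K)\ \le\ \frac{2Q}{\pi(\Lambda-\ln2-\frac12)} .$$

In the running example $\sigma\approx13.7$ m, and these bounds give the figures of 8.5 m and 18.7 m.

### 4.2 A mechanism for every prior

We first explain the design. Suppose the user is at a clinic $y$ with probability $Q/|x-y|$, and otherwise at her home $x$. The visit is hidden when reports near $y$ could equally well come from home.

With probability $\rho$, let the mechanism report a uniform point within distance $r$ of the true location. This *plateau* has height $\tau=\rho/\pi r^2$ and costs $2\rho r/3$. To match it, the mechanism must send *decoys* from $x$ to the vicinity of $y$, with density about $\tau Q/|x-y|$. Since $y$ is unknown, the decoys must cover the whole map, at a cost of about $\tau QA$. The total cost is least for $r=s$, where it equals $\rho s$.

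To define the mechanism, let $\mathcal X_s$ be the set of points within distance $s$ of $\mathcal X$, and put

$$q(x,z)=\frac{Q}{\max\{t,\ |z-x|-s\}}\quad\text{for }z\in\mathcal X_s,\qquad q(x,z)=0\quad\text{otherwise.}$$

Given a finite $\epsilon$ and shares $Q_1,Q_2\ge0$ of the budget, set

$$\sigma'=\frac3{2\epsilon},\qquad w=\frac{Q_1}{\sigma'\Lambda},\qquad\tau=\frac{Q_2}{3AQ},\qquad\epsilon'=\epsilon-\frac1t .$$

The mechanism $MIX$ draws $z$ from the density

$$w\,\mathrm{Cau}_{\sigma'}(z-x)\ +\ \tau e^{-\epsilon(|z-x|-s)_+}\ +\ \tau q(x,z)\ +\ \big(1-M(x)\big)\mathrm{Lap}_{\epsilon'}(z-x), \tag{4}$$

and truncates as before. Here $M(x)$ is the total mass of the first three terms.

**Theorem 4.3.** *Fix $\epsilon<\infty$ and $Q_1,Q_2\ge0$ with $2/\epsilon+Q_1+Q_2<Q$. For large $D$, the mechanism $MIX$ is well defined, is $\epsilon$-geo-indistinguishable and has budget $Q$. Moreover, for every shape $\nu$,*

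$$\frac\Lambda{\kappa(\nu)}LP_\nu(MIX)\ge Q_1-o(1),\qquad s\,\rho(MIX)\ge Q_2-o(1).$$

The proof shows that $M(x)\to0$ uniformly. Hence $MIX$ is within $o(1)$ of the truncated planar Laplace mechanism in total variation. In particular, the areas of retrieval of [1] can be kept, with a vanishing loss of confidence.

## 5 Comparison with Other Methods

Let $PL$ be the truncated planar Laplace mechanism with $\epsilon=2/Q$. If the places of a prior are at least $r$ apart, guessing the place nearest to the report can fail only when the displacement is at least $r/2$. The Laplace radius exceeds $u$ with probability $(1+\epsilon u)e^{-\epsilon u}$, which gives the following.

**Observation 5.1.** *If the distances between the places of $\mu$ lie in $[r,r']$, then $LP(PL,\mu)\le r'(1+r/Q)e^{-r/Q}$. If $r>2Q$, then $LP(K,\mu)=0$ for every deterministic $K$ with budget $Q$.*

The Cauchy mechanism, in contrast, misses the optimal privacy ratio by only a logarithmic factor.

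**Proposition 5.2.** $\rho(PC)=\Theta\big(Q/(s\Lambda)\big)$.

| Mechanism | Geo-indistinguishability | $LP_\nu$ | $\rho$ |
|---|---|---|---|
| Cloaking | none | $0$ | $0$ |
| Planar Laplace | $2/Q$ | $Qe^{-\Omega(D/Q)}$ | $e^{-\Omega(D/Q)}$ |
| Planar Cauchy | $\sim3\Lambda/2Q$ | $\sim\kappa(\nu)Q/\Lambda$ | $\Theta(Q/(s\Lambda))$ |
| $MIX$ | $\epsilon$ | $\ge(Q_1-o(1))\kappa(\nu)/\Lambda$ | $\ge(Q_2-o(1))/s$ |

These are worst-case guarantees, and they do not contradict the measurements in [1]. On particular priors Laplace noise is better. In the running example, move the two places to 50 m on either side of the city center. Geo-indistinguishability then gives $PL$ an error of at least $100/(1+e^2)>11$ m, against about 8.5 m for $PC$.

Expected error is also an average, and can be produced by rare large mistakes, as stressed in [11]. Long displacements are unavoidable in our setting: a mechanism that never moves the user farther than $u$ gives no privacy for two places more than $2u$ apart.

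## 6 Related Work

Our proof for shapes averages an equivariant guessing rule over the similarity group, in the manner of the Hunt–Stein theorem [8]. A power law is optimal at all scales for a similar reason in the search problem of Guinard and Korman [6]. Cauchy noise appears in differential privacy for a different purpose, namely calibration to smooth sensitivity [10]. The proof of Theorem 3.3 uses the exponential mechanism [9] and a standard farthest-point packing.

Boedihardjo, Strohmer and Vershynin [2] relate the accuracy of metric differential privacy to the geometry of the space. For maximal leakage, Saeidian et al. [14] study the trade-off with distortion over a set of priors, and Pääkkönen [13] finds the best additive noise on the line under an absolute-moment budget. These works use privacy measures other than the adversary's distance error.

## 7 Conclusion and Future Work

We have determined how much expected error a mechanism can guarantee without knowing the prior. The three guarantees we considered are served by three different kinds of noise, and on a large map their costs add.

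The sharp constants are asymptotic, and the error terms in our proofs decay only logarithmically. The exact optimum on a map of moderate size remains open. So does the case of an adversary who sees repeated reports from one location.

## Appendix

We write $B(x,r)$ for the closed disc of center $x$ and radius $r$. Since $s$ has order $D^{2/3}$, both $s/Q$ and $D/s$ grow faster than every power of $\Lambda$. For $u=o(D)$, the points within distance $u$ of the boundary of $\mathcal X$ have area $o(A)$.

By the triangle inequality, in any metric space and for any weights $\gamma\ge0$,

$$\sum_{x,y}\gamma(x,y)(\delta_x+\delta_y)\le m\quad\Longrightarrow\quad\operatorname{err}(m)\ge\sum_{x,y}\gamma(x,y)\,d(x,y). \tag{5}$$

### Proof of Theorem 3.1

Let $X$ be uniform on $\mathcal X$, let $Z$ be drawn from $K(X)$, and put $N=|Z-X|$. For a set $J$ of lengths, let $\mathcal E(J)=\mathbb E[N\mathbf 1_{N\in J}]$. For large $D$, the sets

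$$J_0=[0,t],\qquad J_1=(t,\ s/\Lambda)\cup(s\Lambda,\ D/\Lambda),\qquad J_2=[s/\Lambda,\ s\Lambda]\cup[D/\Lambda,\ \infty)$$

partition $[0,\infty)$, so $\mathcal E(J_0)+\mathcal E(J_1)+\mathcal E(J_2)\le Q$. The theorem follows by adding Lemmas A.1, A.3 and A.4.

**Lemma A.1.** $2/\epsilon\le\mathcal E(J_0)+o(1)$.

*Proof.* Assume $\epsilon<\infty$ and fix $x_0\in\mathcal X$. Each $K(x)$ has a density $f(x,\cdot)$ with respect to $K(x_0)$. We may assume that $f(x,z)\le e^{\epsilon|x-x'|}f(x',z)$ for all $x,x',z$. To see this, choose densities for a countable dense set of $x$, discard one null set of $z$, and extend by continuity in $x$.

Fix $z$ with $B(z,t)\subset\mathcal X$, and a unit vector $v$. The function $r\mapsto e^{\epsilon r}f(z+rv,z)$ is nondecreasing on $[0,t]$. Chebyshev's integral inequality, with weight $re^{-\epsilon r}$, gives

$$\int_0^tr^2f(z+rv,z)\,dr\ \ge\ \bar r\int_0^trf(z+rv,z)\,dr,\qquad\bar r=\frac{\int_0^tr^2e^{-\epsilon r}dr}{\int_0^tre^{-\epsilon r}dr}\to\frac2\epsilon .$$

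Integrating over $v$ and $z$ yields $\mathcal E(J_0)\ge\bar r\,\Pr[N\le t,\ B(Z,t)\subset\mathcal X]$. This probability is at least $1-Q/t-\Pr[B(X,2t)\not\subset\mathcal X]=1-o(1)$. ∎

For the next two lemmas, identify the plane with $\mathbb C$ and scale $\nu$ so that its closest places are at distance $1$. Let $a(z)$ be a Borel choice of minimizer in (2), with $a(x)=x$ at each place. Define

$$\omega(y)=\frac1{2\pi|y|^3}\sum_x\nu(x)\,|a(x+y)-x|,\qquad\text{so that}\qquad\int\omega(y)\,dy=\kappa(\nu).$$

For a Borel set $\mathcal S\subset[Q,\infty)$ of scales, let

$$L(\mathcal S)=\frac1{2\pi A}\int_{|\zeta|\in\mathcal S}\operatorname{area}\{b:\ b+\zeta\operatorname{supp}\nu\subset\mathcal X\}\ \frac{d\zeta}{|\zeta|^2},$$

where $d\zeta$ is planar Lebesgue measure.

**Lemma A.2.** $\displaystyle L(\mathcal S)\,LP_\nu(K)\ \le\ \mathbb E\Big[N\int_{\{y:\ N/|y|\in\mathcal S\}}\omega(y)\,dy\Big]\ \le\ \kappa(\nu)Q.$

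*Proof.* Against the placement given by $x\mapsto b+\zeta x$, let the adversary guess $b+\zeta a((z-b)/\zeta)$. When the true location is $\xi=b+\zeta x$, his error is $|\zeta|\,|a(x+(z-\xi)/\zeta)-x|$. His expected error is at least $LP_\nu(K)$.

Integrate this inequality over the placements with $|\zeta|\in\mathcal S$, against $db\,d\zeta/(2\pi A|\zeta|^2)$. In the term for the place $x$, change the variable $b$ to $\xi$ and enlarge the range of $\xi$ to all of $\mathcal X$. With $Y=Z-X$, we get

$$L(\mathcal S)\,LP_\nu(K)\le\mathbb E\int_{|\zeta|\in\mathcal S}\sum_x\nu(x)\,\big|a(x+Y/\zeta)-x\big|\,\frac{d\zeta}{2\pi|\zeta|}.$$

The integrand vanishes if $Y=0$. Otherwise substitute $y=Y/\zeta$, for which $d\zeta/|\zeta|=N|y|^{-3}dy$. This gives the first inequality, and $\mathbb EN\le Q$ gives the second. ∎

**Lemma A.3.** $\Lambda\,LP_\nu(K)/\kappa(\nu)\le\mathcal E(J_1)+o(1)$.

*Proof.* Take $\mathcal S=[Q\Lambda^2,\ s/\Lambda^2]\cup[s\Lambda^2,\ D/\Lambda^2]$. The area in the definition of $L(\mathcal S)$ is uniformly $(1-o(1))A$. Hence $L(\mathcal S)=(1-o(1))(\Lambda-8\ln\Lambda)=(1-o(1))\Lambda$.

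If $N\notin J_1$ and $N/|y|\in\mathcal S$, then $|y|\le1/\Lambda$ or $|y|\ge\Lambda$. Since $\omega$ is integrable, its integral over these $y$ is $o(1)$. The middle term of Lemma A.2 is therefore at most $\kappa(\nu)\mathcal E(J_1)+o(1)$. ∎

**Lemma A.4.** $s\,\rho(K)\le\mathcal E(J_2)+o(1)$.

*Proof.* Let $\phi(u)=1$ for $u<s/\Lambda$, and $\phi(u)=(1-u/s)_+$ otherwise. Take $x,y\in\mathcal X$ with $r=|x-y|\ge2D/\Lambda$. The prior with mass $Q/r\le1/2$ at $y$ and the rest at $x$ has $OPT=Q$. Let the adversary guess $y$ with probability $\phi(|z-y|)$, and $x$ otherwise. Then

$$Q\rho(K)\ \le\ r\int\phi(|z-y|)\,K(x)(dz)\ +\ Q\int\big(1-\phi(|z-y|)\big)K(y)(dz). \tag{6}$$

Integrate over these pairs against $dx\,dy/A^2$. The left side becomes $(1-o(1))Q\rho(K)$.

In the first term on the right, only $z\in B(y,s)$ contributes. For such $z$ we have $|z-x|\ge D/\Lambda$ and $r\le(1+s\Lambda/D)|z-x|$. Moreover, for every $z$,

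$$\frac1A\int\phi(|z-y|)\,dy\le\frac{\pi s^2}{3A}\Big(1+\frac3{\Lambda^2}\Big)=(1+o(1))\frac Qs .$$

So the first term contributes at most $(1+o(1))\frac Qs\,\mathcal E([D/\Lambda,\infty))$.

The quantity $1-\phi(N)$ is zero for $N<s/\Lambda$, is always at most $N/s$, and is at most $N/(s\Lambda)$ for $N>s\Lambda$. So the second term contributes at most $\frac Qs\big(\mathcal E([s/\Lambda,s\Lambda])+Q/\Lambda\big)$. Multiplying by $s/Q$ finishes the proof. ∎

### Proof of Corollary 3.2

The upper bounds follow from Theorem 3.1, since $Q/s=(\pi Q^2/3A)^{1/3}$. For $\epsilon=2/Q$ the class contains $PL$, and nothing more is needed. For $2/Q<\epsilon<\infty$, apply Theorem 4.3 with one share equal to zero and the other arbitrarily close to $Q-2/\epsilon$. For $\epsilon=\infty$, use arbitrarily large finite values of $\epsilon$. ∎

### Proof of Theorem 3.3

*Upper bound.* Since $\rho\le1$, assume $P\ge4$. Let $k=\lfloor P/2\rfloor\ge P/4$ and $r=r_k$. By the definition of $P$, we have $r\ge(P-k)Q\ge PQ/2$. Repeatedly choosing a farthest point gives $x_0,\dots,x_k$ at pairwise distances at least $r$.

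For $i\ge1$, let $d_i=d(x_0,x_i)$ and let $B_i$ be the open ball of radius $r/2$ around $x_i$. These balls are disjoint, and every point of $B_i$ is at distance at least $d_i/2$ from $x_0$. The budget at $x_0$ gives $\sum_id_iK(x_0)(B_i)\le2Q$, so some $i$ has $d_iK(x_0)(B_i)\le2Q/k$.

The prior with mass $Q/d_i\le1/2$ at $x_i$ and the rest at $x_0$ has $OPT=Q$. Let the adversary guess $x_i$ on $B_i$ and $x_0$ elsewhere. By Markov's inequality, his error is at most

$$d_iK(x_0)(B_i)+Q\,K(x_i)(B_i^c)\le\frac{2Q}k+\frac{2Q^2}r\le\frac{12Q}P .$$

*Lower bound.* Let $k$ attain the minimum that defines $P$, and let $c_1,\dots,c_k$ be the centers of a cover of radius $r_k$. Put $R=PQ$ and $\beta=(\ln P)/2R$. Then $P>1$, $k\le P$ and $r_k\le R$.

Let $p_x$ be the distribution on $\{1,\dots,k\}$ with $p_x(j)$ proportional to $e^{-\beta d(x,c_j)}$. Then $p_y(j)\le e^{2\beta d(x,y)}p_x(j)$. The entropy of $p_x$ is at most $\ln k$, and its normalizing sum is at least $e^{-\beta r_k}$. Hence

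$$\sum_jp_x(j)\,d(x,c_j)\le r_k+\frac{\ln k}\beta\le3R .$$

Define $q_x(j)=\sup_y\min\{1,Q/d(x,y)\}\,p_y(j)$. We bound the term for $y$ according to $u=d(x,y)$.

- Suppose $u\le R$. The function $\min\{1,Q/u\}e^{2\beta u}$ increases on $[0,Q]$ and is log-convex on $[Q,R]$. Its values at $Q$ and $R$ are $P^{1/P}<3/2$ and $1$. So the term is at most $\frac32p_x(j)$.
- Suppose $u>R$. The term is at most $1/P$. Its product with $d(x,c_j)$ is at most $\frac Qu\,p_y(j)\big(u+d(y,c_j)\big)\le4Q$.

It follows that

$$\sum_j(p_x(j)+2q_x(j))\le6,\qquad\sum_j(p_x(j)+2q_x(j))\,d(x,c_j)\le12R+8kQ\le20R .$$

Let $K(x)$ report $c_j$ with probability $(p_x(j)+2q_x(j))/(20P)$, and $x$ with the remaining probability. This mechanism has budget $Q$.

Given a prior $\mu$ with at least two places, put $F(x)=\sum_y\mu(y)d(x,y)\ge\operatorname{err}(\mu)$ and $\theta_x=\min\{1,Q/F(x)\}$. Let $\gamma_j(x,y)=\theta_x\mu(x)\mu(y)p_y(j)$. Its sum over $x$ is at most $\mu(y)p_y(j)$. Since $p_y(j)\le q_x(j)(1+d(x,y)/Q)$, its sum over $y$ is at most

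$$\theta_x\mu(x)q_x(j)\big(1+F(x)/Q\big)\le2\mu(x)q_x(j).$$

Applying (5) for each $j$ gives

$$20P\cdot LP(K,\mu)\ \ge\ \sum_{j,x,y}\gamma_j(x,y)\,d(x,y)=\sum_x\mu(x)\min\{Q,F(x)\}\ \ge\ OPT(\mu).\qquad∎$$

### Proof of Theorem 4.1

Truncation cannot decrease $LP$, so from now on we prove lower bounds on $LP$ for the untruncated mechanisms.

**Lemma A.5.** *Let $0<\delta\le1/2$. Suppose each $K(x)$ has density at least $c/(2\pi|z-x|^3)$ wherever $|z-x|\ge\delta Q$. If $\nu$ has $n$ places, then $LP_\nu(K)\ge c\,(\kappa(\nu)-4n\delta^2)$.*

*Proof.* Let $\mu$ be a placement, so that $\kappa(\mu)=\kappa(\nu)$. By (1), $LP(K,\mu)$ is at least $c$ times the expression (2) for $\mu$, with the discs $B(x,\delta Q)$ around the places removed from the integral. On the disc around $x$, the choice $a=x$ bounds the integrand by $\sum_{y\ne x}8\mu(y)/|y-x|^2\le8/Q^2$. The discs have total area $n\pi\delta^2Q^2$, so removing them costs at most $4n\delta^2$. ∎

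For $PC$ we have $\sigma\to0$. For each fixed $\delta$, the lemma therefore applies with

$$c=\sigma\big(1+\sigma^2/(\delta Q)^2\big)^{-3/2}=(1+o(1))Q/\Lambda .$$

Letting $D\to\infty$ and then $\delta\to0$ gives the lower bound. The upper bound, for all mechanisms, is Theorem 3.1. ∎

### Proof of Proposition 4.2

A coordinate $Y_1$ of planar Cauchy noise has density $\sigma/(\pi(\sigma^2+u^2))$ at $u$. For two equally likely places at distance $r$, (1) gives

$$LP\ge r\Pr[Y_1>r/2]=\frac r\pi\arctan\frac{2\sigma}r ,$$

which increases with $r$. On a fixed support, the vertices of the polytope $\{0\le\mu\le1/2,\ \sum_x\mu(x)=1\}$ are the uniform distributions on pairs. The first claim follows by concavity.

If $\mathcal X$ is a disc, its intersection with its translate by a distance $vD$ has area $Ag(v)$, where $1-g(v)=\frac2\pi(\arcsin v+v\sqrt{1-v^2})$. So for the shape $\nu_2$,

$$L([Q,D])=\int_{Q/D}^1\frac{g(v)}v\,dv\ \ge\ \Lambda-\int_0^1\frac{1-g(v)}v\,dv=\Lambda-\ln2-\frac12 .$$

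Now apply Lemma A.2 with $\kappa(\nu_2)=2/\pi$. ∎

### Proof of Theorem 4.3

Let $\chi(x,z)$ be the indicator of $|z-x|\le s$.

**Lemma A.6.** *Let $\tau\ge0$. If each $K(x)$ has density at least $\tau(\chi(x,\cdot)+q(x,\cdot))$, then $\rho(K)\ge(1-o(1))\,\tau\pi s^2$.*

*Proof.* Fix a prior $\mu$ and assume $\Lambda\ge4$. For a set $V$ of places, put

$$F_V(x)=\sum_{y\in V,\ |y-x|\ge t}\mu(y)|y-x|,\qquad\theta_x=\min\{1,Q/F_V(x)\},$$

with $\theta_x=1$ if $F_V(x)=0$. Let $\gamma_z(x,y)=\theta_x\mu(x)\mu(y)\chi(y,z)$ when $y\in V$ and $|y-x|\ge t$, and let $\gamma_z(x,y)=0$ otherwise.

The sum of $\gamma_z$ over $x$ is at most $\mu(y)\chi(y,z)$. Its sum over $y$ vanishes unless $z\in\mathcal X_s$, and each contributing $y$ satisfies $|y-x|\ge\max\{t,|z-x|-s\}$. That sum is therefore at most

$$\frac{\theta_x\mu(x)F_V(x)}{\max\{t,|z-x|-s\}}\le\mu(x)q(x,z).$$

Applying (5) and integrating over $z$, we obtain

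$$\int\operatorname{err}\big(q(\cdot,z)\mu+\chi(\cdot,z)\mu|_V\big)\,dz\ \ge\ \pi s^2\sum_x\mu(x)\min\{Q,F_V(x)\}, \tag{7}$$

where $\mu|_V$ is the unnormalized restriction of $\mu$ to $V$.

First take $V$ to be the whole support. If $F_V(x)\ge Q$ at every place, then (1) and (7) give $LP(K,\mu)\ge\tau\pi s^2Q$, as required.

Otherwise some place $x_0$ has $F_V(x_0)<Q$. The set $U=\{x:|x-x_0|<t\}$ then has $\mu(U)\ge1-1/\Lambda$. Now redefine

$$V=\{y\in\operatorname{supp}\mu:\ |y-x_0|>t\Lambda\},\qquad\mu_1=\mu-\mu|_V,\qquad G=\sum_{y\in V}\mu(y)|y-x_0| .$$

For $x\in U$ and $y\in V$ we have $|y-x|\ge(1-1/\Lambda)|y-x_0|\ge t$. So the right side of (7) is at least $\pi s^2(1-1/\Lambda)^2\min\{Q,G\}$.

The weights $\chi(\cdot,z)\mu_1$ are not used in (7), and they equal $\mu_1$ for $z\in B(x_0,s-t\Lambda)$. Since $t\Lambda=o(s)$, superadditivity and (1) give

$$LP(K,\mu)\ \ge\ (1-o(1))\,\tau\pi s^2\big(\min\{Q,G\}+\operatorname{err}(\mu_1)\big). \tag{8}$$

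It remains to compare this with $OPT(\mu)$. Let $a$ minimize $\operatorname{err}(\mu_1)$ and put $u=|a-x_0|$. Since $a$ is no worse than $x_0$,

$$0\ge\mu(U)(u-2t)-(1-\mu(U))\,u .$$

As $\mu(U)\ge3/4$, this gives $u\le3t$. Using $a$ as a guess for $\mu$ shows that $\operatorname{err}(\mu)\le\operatorname{err}(\mu_1)+(1+3/\Lambda)G$. The last factor in (8) is thus at least $OPT(\mu)/(1+3/\Lambda)$. ∎

We now check the claims of the theorem. Note that $\tau\pi s^3=Q_2$.

*Total mass.* The first three terms of (4) have masses $w=O(1/\Lambda)$, $(1+o(1))Q_2/s$, and at most $\tau\operatorname{area}(\mathcal X_s)Q/t=O(1/\Lambda)$. So $M(x)\to0$ uniformly. Take $D$ so large that $M\le1/2$ and $1/t<\epsilon$.

*Geo-indistinguishability.* When $x$ is replaced by $x'$, the first two terms of (4) change by a factor of at most $e^{\epsilon|x-x'|}$, and the third by at most $e^{|x-x'|/t}$. Only the mass of the third depends on $x$, and this mass is at most $1/2$. Hence $M$ is $1/(2t)$-Lipschitz and $\ln(1-M)$ is $1/t$-Lipschitz. Since $\epsilon'+1/t=\epsilon$, the fourth term also changes by a factor of at most $e^{\epsilon|x-x'|}$.

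*Budget.* We bound the contribution of each term of (4), uniformly in $x$.

- By (3), the Cauchy term costs at most $w\sigma'\operatorname{arsinh}(D/\sigma')=Q_1+o(1)$.
- The plateau costs at most $\tau(\frac23\pi s^3+O(s^2))=\frac23Q_2+o(1)$.
- The decoys with $|z-x|\le s\Lambda^{1/4}$ cost at most $\tau(Q/t)\pi s^3\Lambda^{3/4}=Q_2\Lambda^{-1/4}$. The others satisfy $q(x,z)|z-x|\le(1+o(1))Q$, so they cost at most $(1+o(1))\tau Q\operatorname{area}(\mathcal X_s)=\frac13Q_2+o(1)$.
- The Laplace term costs at most $2/\epsilon'=2/\epsilon+o(1)$.

The total is at most $2/\epsilon+Q_1+Q_2+o(1)$, which is below $Q$ for large $D$.

*Privacy for a shape.* Fix $\delta\in(0,1/2]$ and $r_0>Q$, and let $c=(Q_1/\Lambda)(1+\sigma'^2/r_0^2)^{-3/2}$. For $|z-x|\ge r_0$, the Cauchy term is at least $c/(2\pi|z-x|^3)$. For $\delta Q\le|z-x|\le r_0$, the Laplace term satisfies the same bound once $D$ is large, because it is bounded below by a positive constant while $c\to0$. Apply Lemma A.5, let $D\to\infty$, and then let $r_0\to\infty$ and $\delta\to0$.

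*Privacy ratio.* Lemma A.6 gives $\rho(MIX)\ge(1-o(1))Q_2/s$. ∎

### Proof of Proposition 5.2

Let $v=|z-x|$. For $v\le2s$ we have $\chi+q\le2$ and $\mathrm{Cau}_\sigma(z-x)=\Omega(\sigma/s^3)$. For $2s<v\le D+s$ we have $\chi+q\le2Q/v$ and $\mathrm{Cau}_\sigma(z-x)=\Omega(\sigma/(D^2v))$. For larger $v$ we have $\chi+q=0$. Since $QD^2=\Theta(s^3)$, Lemma A.6 applies with $\tau=\Omega(\sigma/s^3)$. It gives $\rho(PC)=\Omega(\sigma/s)$.

Conversely, take $x,y\in\mathcal X$ at distance $r=\Theta(D)$, with $B(y,s)$ in the interior of $\mathcal X$. Give $y$ mass $Q/r$ and $x$ the rest, so that $OPT=Q$. Truncation does not affect whether the report lies in $B(y,s)$. An adversary who guesses $y$ on this disc, and $x$ elsewhere, has error at most

$$r\cdot\pi s^2\cdot\frac{\sigma}{2\pi(r-s)^3}+Q\cdot\frac\sigma s=O\Big(\frac{Q\sigma}s\Big).$$

Hence $\rho(PC)=\Theta(\sigma/s)=\Theta(Q/(s\Lambda))$. ∎
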